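\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Y{\mathcal{Y}}
\def\Pc{\mathcal{P}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Sign-change Proof of the Coincidence Axiom\\ for Composite Local Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local scoring rules allow a discrete statistical model to be fitted without normalizing it. They identify the true distribution when the associated divergence satisfies the coincidence axiom, that is, vanishes only at equal distributions. Kanamori and Takenouchi derived this axiom from the connectedness of a neighborhood system, treating strictly convex and pseudo-spherical local potentials separately. We prove both results by one shorter argument: the difference of two distinct distributions changes sign inside some neighborhood, and that neighborhood contributes a positive term. The proof allows the two kinds of potentials to be mixed. The same viewpoint gives a converse and removes a rank condition for the extended composite likelihood.
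\end{abstract}

\section{Introduction}

This paper gives a simpler proof that a connected neighborhood system makes a local scoring rule strictly proper. On a large discrete sample space, the likelihood involves a normalizing sum that is expensive to evaluate. A score built from probability ratios at nearby points avoids this sum, but one must then check that it can tell any two distributions apart.

Classical examples are the pseudo-likelihood~\cite{Besag}, the composite likelihood~\cite{Lindsay} and ratio matching~\cite{Hyv}. Dawid, Lauritzen and Parry~\cite{DLP} described the structure of proper local scores. Kanamori and Takenouchi~\cite{KT} introduced composite local Bregman divergences and gave graph conditions for their coincidence axiom. Their main result is Theorem~3 of \cite{KT}, for strictly convex potentials, and their Theorem~5 is its counterpart for pseudo-spherical potentials. All our references to \cite{KT} concern the arXiv version.

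The proofs in \cite{KT} start from a vanishing divergence between $p$ and $q$. They attach a constant value of $p/q$ to each neighborhood, match these constants on overlaps, and transport them along a path between two arbitrary points. This argument is attributed there to Hyv\"arinen~\cite{Hyv}, and the recovery of a distribution from successive ratios goes back to Brook~\cite{Brook}. The same recovery principle is used for the concrete score~\cite[Theorem~1]{Meng} and in recent work such as \cite[Appendix~B.1]{PK}. It gives the simplest earlier proof that we know.

We start instead from $p\neq q$ and locate one positive term of the divergence by looking at the sign of $p-q$. This dispenses with the local constants, the overlap lemma and the transport along paths, and it proves both theorems at once. The ingredients are standard. The set $\{p>q\}$ is familiar from the theory of total variation distance, and we use connectedness in the form that every cut is crossed by an edge.

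Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:div} recalls the divergence and its score. Section~\ref{sec:main} contains the proof and the converse. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:concl} compares the argument with the original one.

\section{Preliminaries}
\label{sec:prelim}

Let $\Y$ be a finite or countable sample space, $\Rbb_{++}$ the set of positive numbers, and
\[
 \Pc=\Big\{p\in\Rbb_{++}^{\Y}\ \Big|\ \sum_{z\in\Y}p_z=1\Big\}.
\]
For $B\subset\Y$, write $p_B=(p_z)_{z\in B}$. When scores are discussed, $\Y$ is taken to be finite. A score $S:\Y\times\Pc\to\Rbb$ has expectation $S(p,q)=\sum_z p_zS(z,q)$, and it is \emph{strictly proper} if $S(p,q)>S(p,p)$ whenever $p\neq q$.

\begin{definition}[Bregman divergence~\cite{Bregman}]
For a finite set $B$ and a convex function $\phi:\Rbb_{++}^B\to\Rbb$, put
\[
 D_\phi(u,v)=\phi(u)-\phi(v)-\langle\partial\phi(v),\,u-v\rangle\ \geq 0,
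\]
where $\partial\phi(v)=(\partial_z\phi(v))_{z\in B}$ is the gradient, or a chosen subgradient, at $v$.
\end{definition}

We use two textbook facts.
\begin{itemize}
\item[(F1)] \emph{If $\phi$ is strictly convex, then $D_\phi(u,v)=0$ exactly when $u=v$.} Indeed, for $u\neq v$,
\[
 \tfrac12\langle\partial\phi(v),u-v\rangle
 \leq\phi\big(\tfrac{u+v}{2}\big)-\phi(v)
 <\tfrac12\big(\phi(u)-\phi(v)\big).
\]
\item[(F2)] \emph{If $\phi$ is pseudo-spherical, meaning that $\phi(u)=\|u\|=(\sum_z u_z^{1+\gamma})^{1/(1+\gamma)}$ with $\gamma>0$, then $D_\phi(u,v)=0$ exactly when $u$ and $v$ are proportional.} Here
$D_\phi(u,v)=\|u\|-\sum_z u_zv_z^\gamma/\|v\|^\gamma$, so this is the equality case of H\"older's inequality $\sum_z u_zv_z^\gamma\leq\|u\|\,\|v\|^\gamma$.
\end{itemize}

\section{Composite Local Bregman Divergences}
\label{sec:div}

Let $G$ be an undirected graph on $\Y$ without loops, in which every vertex $y$ has a finite set $b(y)$ of neighbors. Put $n(y)=b(y)\cup\{y\}$. For $p,q\in\Pc$, we abbreviate the vectors of local ratios as
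\[
 u^y=p_{b(y)}/p_y,\qquad v^y=q_{b(y)}/q_y.
\]

\begin{definition}[Composite local Bregman divergence~\cite{KT}]
Given $\Y_0\subset\Y$ and a family $\Phi$ of convex functions $\phi_y:\Rbb_{++}^{b(y)}\to\Rbb$, $y\in\Y_0$, called local potentials, put
\begin{align}
 \label{eq:div}
 D_\Phi(p,q)=\sum_{y\in\Y_0}p_y\,D_{\phi_y}(u^y,v^y)\ \in[0,\infty].
\end{align}
The \emph{coincidence axiom} holds if $D_\Phi(p,q)>0$ for all distinct $p,q\in\Pc$.
\end{definition}

The rest of this section explains the statistical meaning of the axiom and is not needed for the main proof. Let $\Y$ be finite. Write the tangent plane of $\phi_y$ at $v^y$ as $u\mapsto a_{yy}+\sum_{z\in b(y)}a_{yz}u_z$, so that
\[
 a_{yz}=\partial_z\phi_y(v^y)\quad(z\in b(y)),\qquad
 a_{yy}=\phi_y(v^y)-\langle\partial\phi_y(v^y),v^y\rangle.
\]
Set $a_{yz}=0$ for $z\notin n(y)$. In this notation, the score of \cite[Eq.~(10)]{KT} is
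\[
 S_\Phi(z,q)=-\sum_{y\in\Y_0}a_{yz},
\]
which depends on $q$ only through ratios. The following identity, derived in the appendices of \cite{KT}, follows directly from the usual supporting-plane computation; compare \cite[Sections~2 and~3.3]{DLP}.

\begin{lemma}
\label{lem:score}
We have $D_\Phi(p,q)=S_\Phi(p,q)-S_\Phi(p,p)$. Hence $S_\Phi$ is strictly proper if and only if the coincidence axiom holds.
\end{lemma}
\begin{proof}
The $y$-th term of \eqref{eq:div} is $p_y\phi_y(u^y)-\sum_z a_{yz}p_z$. Summing gives $D_\Phi(p,q)=\sum_{y\in\Y_0}p_y\phi_y(u^y)+S_\Phi(p,q)$. Subtract the same identity at $q=p$, whose left side is zero.
\end{proof}

\section{Coincidence Axiom and Sign Changes}
\label{sec:main}

We say that a set $A\subset\Y$ \emph{splits} a set $B$ if $B$ has a point in $A$ and a point outside $A$.

\subsection{Sufficiency of Connectedness}

\begin{theorem}
\label{thm:main}
For each $y\in\Y_0$, suppose that either
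\begin{itemize}
\item[(a)] $\phi_y$ is strictly convex and $B_y=n(y)$, or
\item[(b)] $\phi_y$ is pseudo-spherical and $B_y=b(y)$.
\end{itemize}
Let $H$ be the graph on $\Y_0$ that joins distinct $y,y'$ when $B_y\cap B_{y'}\neq\emptyset$. If the sets $B_y$ cover $\Y$ and $H$ is connected, then $D_\Phi$ satisfies the coincidence axiom.
\end{theorem}
\begin{proof}
Let $p\neq q$ and $A=\{z\mid p_z>q_z\}$. Both distributions have mass one, so $A\neq\emptyset$ and $A\neq\Y$.

The set $A$ splits some $B_y$. Otherwise, no edge of $H$ would join $\{y\mid B_y\subset A\}$ to its complement in $\Y_0$, although both are nonempty by the covering assumption.

On this $B_y$, an equality $p=\lambda q$ would require both $\lambda>1$ and $\lambda\leq1$. Hence $u^y\neq v^y$ in case (a), and $u^y,v^y$ are not proportional in case (b). By (F1) or (F2),
\[
 D_\Phi(p,q)\geq p_y\,D_{\phi_y}(u^y,v^y)>0.\qedhere
\]
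\end{proof}

When (a) holds for every $y$, the graph $H$ is the graph $G_0$ of \cite{KT}, and we obtain their Theorem~3. When (b) holds for every $y$, it is their $G_0'$, and we obtain their Theorem~5. No hypothesis has been added, and in particular $\Y_0$ may be a proper subset of $\Y$. The kind of potential and the exponent $\gamma$ may also vary with $y$.

\subsection{Necessity of Connectedness}

The proof used the neighborhood system only to find a split set. This property characterizes the axiom.

\begin{theorem}
\label{thm:converse}
Let $\phi_y$, $B_y$ and $H$ be defined as in Theorem~\ref{thm:main}, with $|\Y|\geq2$ and every $B_y$ nonempty. The following are equivalent.
\begin{itemize}
\item[(i)] The sets $B_y$ cover $\Y$ and $H$ is connected.
\item[(ii)] Every nonempty proper subset of $\Y$ splits some $B_y$.
\item[(iii)] $D_\Phi$ satisfies the coincidence axiom.
\end{itemize}
\end{theorem}
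\begin{proof}
The proof of Theorem~\ref{thm:main} shows (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Suppose that (i) fails. Let $A$ consist of one uncovered point if there is one. Otherwise, let $A$ be the union of the $B_y$ over one component of $H$. In either case $A$ is nonempty and proper, and splits no $B_y$. Take any $q\in\Pc$ and define $p\in\Pc$ by
\begin{align}
 \label{eq:reweight}
 p_z=2c\,q_z\quad(z\in A),\qquad p_z=c\,q_z\quad(z\notin A),
\end{align}
with a normalizing constant $c$. Then $p\neq q$, but $p$ and $q$ are proportional on each $B_y$. By (F1) and (F2), every term of \eqref{eq:div} vanishes.
\end{proof}

\section{Examples}
\label{sec:ex}

Throughout this section, $\Y$ is finite and $\Y_0=\Y$.

\subsection{Extended Composite Likelihood}

For each $y$, let $b_1(y),\ldots,b_m(y)$ be sets with union $b(y)$. The extended composite likelihood of \cite[Section~5.2]{KT} is the score $S_\Phi$ of the potentials
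\begin{align}
 \label{eq:cl}
 \phi_y(u)=-\sum_{\ell=1}^m\log\Big(1+\sum_{z\in b_\ell(y)}u_z\Big).
\end{align}
Their Bregman divergences are
\begin{align}
 \label{eq:cldiv}
 D_{\phi_y}(u,v)=\sum_{\ell=1}^m(t_\ell-1-\log t_\ell),\qquad
 t_\ell=\frac{1+\sum_{z\in b_\ell(y)}u_z}{1+\sum_{z\in b_\ell(y)}v_z}.
\end{align}
On a general sample space, strict properness is proved in \cite{KT} when $G$ is connected and, for each $y$, the indicator vectors of the sets $b_\ell(y)$ span $\Rbb^{b(y)}$. Without this rank condition, a vanishing term need not determine the local ratios: take $m=1$, $u=(1,2)$ and $v=(2,1)$. Thus the first step of the path argument fails.

We can still find one positive term, by choosing $A$ as in the classical maximum principle for harmonic functions on graphs \cite[Section~1.5]{LPW}.

\begin{theorem}
\label{thm:cl}
The score defined by \eqref{eq:cl} is strictly proper if and only if $G$ is connected.
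\end{theorem}
\begin{proof}
By Lemma~\ref{lem:score}, it suffices to consider the coincidence axiom. Let $G$ be connected and $p\neq q$. The set $A$ of maximizers of $p_z/q_z$ is nonempty and proper, so an edge joins some $y\in A$ to some $w\notin A$. Then $u^y\leq v^y$ in every coordinate, strictly in the coordinate $w$. For an $\ell$ with $w\in b_\ell(y)$, this gives $t_\ell<1$ in \eqref{eq:cldiv}. Since $t-1-\log t>0$ for positive $t\neq1$, the $y$-th term of \eqref{eq:div} is positive.

If $G$ is disconnected, apply \eqref{eq:reweight} with $A$ a component of $G$. Then $p\neq q$, while $u^y=v^y$ for all $y$.
\end{proof}

\subsection{Local Pseudo-spherical Score}

For pseudo-spherical potentials, condition (ii) reduces to a familiar property of $G$.

\begin{theorem}
Suppose that $G$ has no isolated vertex and every $\phi_y$ is pseudo-spherical. Then $S_\Phi$ is strictly proper if and only if $G$ is connected and not bipartite.
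\end{theorem}
\begin{proof}
We check Theorem~\ref{thm:converse}(ii) with $B_y=b(y)$. A component of a disconnected graph splits no $b(y)$, and neither does one side of a bipartition. Conversely, let $G$ be connected, and let a nonempty proper set $A$ split no $b(y)$. At each vertex, either all edges or no edges cross between $A$ and its complement. By connectedness some edge crosses, and therefore all do. Thus $G$ is bipartite.
\end{proof}

This accounts for the failure on the hypercube observed in \cite[Section~5.5]{KT}.

\section{Conclusion}
\label{sec:concl}

The two coincidence theorems of \cite{KT} follow from a sign change of $p-q$ inside a single neighborhood. The original proofs are already elementary, and they rest on the same facts (F1) and (F2). The saving lies in the passage from local to global information. The overlap argument preceding Theorem~3 of \cite{KT}, its analogue in their Lemma~1, and the two chains of equalities along paths are replaced by the one set $\{p>q\}$. Since only one positive term is sought, the approach also applies when individual terms do not determine the local ratios, as Theorem~\ref{thm:cl} shows.

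\end{document}
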